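# Random Phases and a Three-Halves Law for Super-Resolution Spectral Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, stable recovery of many sinusoids from $N$ equispaced samples needs a frequency separation of $2/N$. Resolving a cluster of $k$ sinusoids at spacing $h/N$ needs noise of order $h^{2k-1}$. We determine both limits for undamped sinusoids with independent uniform phases and amplitudes bounded below. The critical separation becomes $3/(2N)$. Above it, a forward–backward subspace algorithm finds the number of sinusoids and, at any fixed Gaussian noise level, estimates every frequency to within $N^{-3/2}\exp(O(\sqrt{\log N}))$ with high probability. For separations between $3/(2N)$ and $2/N$, this rate is optimal up to the constant in the exponent. Below $3/(2N)$, every estimator can be made to err by $k^{-6}/N$ under noise exponentially small in $k$. For uniformly random frequencies, no separation is needed and $(2/3-\varepsilon)N$ sinusoids are recovered under polynomially small noise. For one cluster of fixed size $k\ge2$, the exponent $2k-1$ becomes $\lceil 3k/2\rceil-1$. The lower bounds and the cluster result concern complex-valued signals.

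## I. Introduction

Spectral selection asks how many sinusoids a noisy record contains and where their frequencies lie. The difficulty is measured in *Rayleigh cells*, that is, in units of $1/N$ for a record of length $N$. She, Wang, Li and Wu [1] stressed that the sine and cosine atoms of a frequency enter the model as a pair. Their GIST method exploits this through a group penalty, and their analysis bounds the probability that it has a fixed point with the correct support. It leaves open how much resolution the pairing can provide.

Worst-case theory cannot answer this question. If all phases agree modulo $\pi$, the sine and cosine coefficients are proportional, and the second member of each pair adds no information about the frequencies. The known limits are attained by signals of this kind. Independent physical sources, however, have unrelated phases.

This paper finds the limits for random phases, with frequencies and amplitudes still chosen by an adversary.

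1. The critical separation is $3/2$ cells instead of $2$. The number of sinusoids may be proportional to $N$, and the algorithm runs in polynomial time (Theorem 1, Corollary 1 and Theorem 2(i)).
2. Between $3/2$ and $2$ cells there is an intermediate regime. At a fixed noise level, the optimal noise amplification there is $\exp(\Theta(\sqrt{\log N}))$ (Corollary 1 and Theorem 2(ii)).
3. For a single cluster of fixed size $k\ge2$, the super-resolution exponent is $\lceil 3k/2\rceil-1$ instead of $2k-1$ (Theorem 3).

Section II sets up the model and reviews earlier work. Section III presents the algorithm and the theorems, and Section IV concludes. All proofs are in the Appendices.

## II. Model Setup and the Worst-Case Barrier

Let $N=2K+1$. We observe
$$
y_n=\sum_{j=1}^k A_je^{i\phi_j}e^{2\pi i f_jn}+e_n,\qquad |n|\le K. \tag{1}
$$
The frequencies $f_j\in\mathbb R/\mathbb Z$ are distinct and need not lie on a grid. The amplitudes are scaled so that $A_j\ge1$. We call $x_j=Nf_j$ the *lines*, and write $\Lambda=\{x_1,\dots,x_k\}+N\mathbb Z$. Distances between lines are in cells, modulo $N$. The *error* of an estimated set of lines is its Hausdorff distance from the true set.

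The phases are independent and uniform on the circle. Theorem 1 needs only the following weaker condition.

**Assumption $\mathfrak P_\varepsilon$.** Each phase is uniform, and the phases of the frequencies in any arc of length $\varepsilon$ are independent.

This covers real signals $\sum_j2A_j\cos(2\pi f_jn+\phi_j)$ with independent uniform phases and $f_j\in[\varepsilon,1/2-\varepsilon]$. Each real sinusoid counts as two lines.

The noise is measured by
$$
\nu=\frac1N\sup_f\Big|\sum_ne_ne^{-2\pi ifn}\Big|.
$$
Always $\nu\le\max_n|e_n|$. For white Gaussian noise of variance $\sigma^2$, real or circular complex,
$$
\nu\le C\sigma\sqrt{(\log N)/N}\quad\text{with probability at least }1-1/N. \tag{2}
$$
Indeed, by Bernstein's inequality the supremum is at most twice the maximum over $4N$ equispaced points, and a union bound applies.

The worst-case theory begins with Donoho [2]. Candès and Fernandez-Granda [3] proved recovery by convex programming at a separation of about four cells. Liao and Fannjiang [4] analyzed MUSIC near two cells. Moitra [5] showed that two cells is the sharp threshold: above it recovery is stable, and below it some signals with different frequencies differ by an exponentially small amount. The error rate $N^{-3/2}$, up to logarithms, is known for ESPRIT on a fixed separated spectrum [6]. For $k$ lines at spacing $h\ll1$, the critical noise level is of order $h^{2k-1}$ [7]–[9]. Random phases were used in [10] to handle missing samples, still at a separation of about four cells.

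Two lines of work suggest that typical phases allow more. First, forward–backward smoothing identifies $k$ generic sources from about $3k/2$ noiseless samples [11]. Its rank conditions are studied in [12], and perturbation bounds for spatial smoothing are given in [13]. To turn such bounds into a resolution limit, one must control a smallest singular value as $k$ grows, and genericity does not prevent it from being exponentially small. Second, unequal phases are known to improve the resolution of *two* lines [14], [15]. We know of no earlier stability threshold below two cells for a growing number of lines in model (1).

## III. The Paired Spectrum Framework

### A. What the pairing contributes

Without noise,
$$
\frac{y_n+\overline{y_{-n}}}2=\sum_jA_j\cos\phi_j\,e^{2\pi if_jn},\qquad
\frac{y_n-\overline{y_{-n}}}{2i}=\sum_jA_j\sin\phi_j\,e^{2\pi if_jn}.
$$
Each of these spectra has $2k$ real unknowns and $N$ real observations. Since they share their frequencies, together they have $3k$ unknowns and $2N$ observations. This count suggests a density of $2/3$ lines per cell in place of $1/2$.

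To use both spectra, put $K_2=\lfloor K/3\rfloor$ and $K_1=K-K_2$, and form
$$
\mathbf H=\big[\,(y_{m+l})\ \ \ (\overline{y_{-m-l}})\,\big],\qquad |m|\le K_1,\quad |l|\le K_2 .
$$
Let $\mathbf v(x)=(e^{2\pi imx/N})_{|m|\le K_1}$, and define
$$
\mathbf V=[\mathbf v(x_1),\dots,\mathbf v(x_k)],\qquad \mathbf U=(e^{2\pi ilx_j/N})_{|l|\le K_2,\ j\le k},\qquad \boldsymbol\Phi=\operatorname{diag}(e^{i\phi_j}).
$$
Then
$$
\mathbf H=\mathbf V\operatorname{diag}(A_j)\,\mathbf W+\mathbf E,\qquad
\mathbf W=[\boldsymbol\Phi\mathbf U^T,\ \overline{\boldsymbol\Phi}\mathbf U^T]. \tag{3}
$$
The norm of a Hankel matrix is at most the supremum of its symbol, so $\|\mathbf E\|\le\sqrt2N\nu$. Since $\mathbf U^*\mathbf U$ is real,
$$
\sigma_k(\mathbf W)=\sqrt2\min\{\|\mathbf U\boldsymbol\Phi u\|:\ u\in\mathbb R^k,\ \|u\|=1\}. \tag{4}
$$
The matrix $\mathbf U$ has about $N/3$ rows and may have nearly twice as many columns. Our main task is to show that its kernel stays away from the random real subspace $\boldsymbol\Phi\mathbb R^k$.

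### B. Selection algorithm

The procedure is MUSIC [16] with forward–backward smoothing [11] and band exclusion [17]. The new contribution is its analysis.

**Algorithm 1.** The inputs are $y$, a threshold $\lambda>0$, a radius $\tau>0$ and a grid size $D$.

1. Let $\hat k$ be the number of singular values of $\mathbf H$ above $\lambda N$. Let $\hat{\mathbf P}$ project onto the corresponding left singular vectors.
2. On the grid $\{Nj/D:0\le j<D\}$, compute $R(x)=\|(\mathbf I-\hat{\mathbf P})\mathbf v(x)\|/\sqrt N$.
3. Repeat $\hat k$ times: select the remaining grid point with the smallest $R$, and delete all grid points within distance $\tau$ of it.

The cost is one singular value decomposition and $O(N^2D)$ further operations.

### C. Statistical analysis

For a discrete set $\Gamma\subset\mathbb R$ and $z\in\Gamma$, define
$$
J_\ell(z,\Gamma)=\sum_{z'\in\Gamma\setminus\{z\}}\log^+\frac{\ell}{|z'-z|}.
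$$
We call $\Lambda$ **$(\varepsilon,L)$-regular** if both of the following hold:

- Every half-open interval of length $L$ contains at most $(2/3-\varepsilon)L$ points of $\Lambda$.
- $J_L(z,\Lambda)\le5L$ for every $z\in\Lambda$.

Regularity allows lines much closer than one cell.

**Theorem 1.** *For each $\varepsilon\in(0,1/2]$ there is $C$ with the following property. Let $L\ge C$ and $N\ge CL$, let $\Lambda$ be $(\varepsilon,L)$-regular, and assume $\mathfrak P_\varepsilon$. With probability at least $1-ke^{-L^2}$ over the phases, the following holds simultaneously for all amplitudes $A_j\ge1$, all $0<\tau\le e^{-CL}$, and all noise vectors and grids with $\nu+N/D\le\tau^2/4$.*

*Algorithm 1 with $\lambda=\tau$ returns exactly $k$ lines, one within $2(\nu+N/D)/\tau$ cells of each true line.*

No upper bound on the amplitudes is needed.

**Corollary 1.** *Fix $\varepsilon\in(0,1/2]$ and let $N\ge N_0(\varepsilon)$. Let the noise be white Gaussian with variance $\sigma^2>0$, and take $D\ge N^{3/2}/\sigma$. In each case below there are a constant $C(\varepsilon)$ and a choice of $\lambda=\tau$, depending only on $\varepsilon$ and $N$, for which the conclusion holds with probability at least $1-3/N$.*

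*(i) Suppose that $\mathfrak P_\varepsilon$ holds, the lines are at least $3/2+\varepsilon$ cells apart, and $\sigma\le\sqrt Ne^{-C\sqrt{\log N}}$. Then $\hat k=k$ and, after relabeling,*
$$
\max_j|\hat f_j-f_j|\le\sigma N^{-3/2}e^{C\sqrt{\log N}}.
$$

*(ii) Suppose that all frequencies and phases are independent and uniform, $k\le(2/3-\varepsilon)N$, and $\sigma\le N^{-C}$. Then $\hat k=k$ and, after relabeling, $\max_j|\hat f_j-f_j|\le N^{C/2}\sigma$.*

### D. Limits for all estimators

In the lower bounds, the phases are fully independent and the noise is circular complex Gaussian with variance $\sigma^2>0$. Consider a class of frequencies and amplitudes. We call an error $\varrho$ *unavoidable* on the class if, for every estimator, some member gives error at least $\varrho$ with probability at least $1/3$. The probability is over both the phases and the noise, so the adversary cannot choose the phases. The estimator may know the class and $\sigma$.

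Let $\mathcal S(k,\Delta)$ be the class of $k$ lines at least $\Delta$ cells apart, with $1\le A_j\le2$.

**Theorem 2.** *Fix $\Delta\in(0,2)$. There are $c,C>0$ such that the following hold on $\mathcal S(k,\Delta)$ whenever $C\le k\le N/2$.*

*(i) If $\Delta<3/2$ and $\sigma\ge\sqrt Ne^{-ck}$, an error of $k^{-6}$ cells is unavoidable.*

*(ii) If $\sigma\le\sqrt Ne^{-C\sqrt{\log k}}$, an error of $\sigma N^{-1/2}e^{c\sqrt{\log k}}$ cells is unavoidable.*

Part (i) applies even when $k\ll N$. With $k$ a large multiple of $\log N$, it gives a frequency error of order at least $1/(N\log^6N)$ under polynomially small noise.

Part (ii), with $k=\lfloor N/2\rfloor$, matches Corollary 1(i). Thus for fixed $\sigma$ and $3/2<\Delta<2$, the optimal maximal frequency error over all $k$ is
$$
N^{-3/2}\exp\big(\Theta(\sqrt{\log N})\big).
$$
The exponential factor comes from rare runs of about $\sqrt{\log N}$ adjacent lines with nearly equal phases. This resembles the rare-region effect of Lifshitz [18].

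### E. Clusters inside one cell

Let $\mathcal C(k,h)$ be the class of $k$ lines at least $h$ cells apart, contained in an interval of length $3kh$, with $1\le A_j\le2$.

**Theorem 3.** *Fix $k\ge2$ and $\alpha\in(0,1)$, and put $M=\lceil3k/2\rceil-1$. There is $c=c(k,\alpha)>0$ such that the following hold for $h\le c$, $N\ge1/c$ and independent uniform phases.*

*(i) For each member of $\mathcal C(k,h)$, the following holds with probability at least $1-\alpha$ over the phases. If $\nu+N/D\le ch^M/4$, then Algorithm 1 with $\lambda=ch^{M-1}$ and $\tau=h/2$ returns $k$ lines with error at most $(\nu+N/D)/(ch^{M-1})$.*

*(ii) An error of $c\min\{h,\ \sigma N^{-1/2}h^{-(M-1)}\}$ is unavoidable on $\mathcal C(k,h)$.*

Under Gaussian noise and on a fine grid, the bounds match up to constants and the factor $\sqrt{\log N}$ in (2). For $k=2,3,4,5$ the exponents are $2,4,5,7$. The worst-case exponents are $3,5,7,9$.

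## IV. Conclusions

For random phases, the pairing of sine and cosine atoms lowers the critical separation from two Rayleigh cells to one and a half. It also lowers the exponent of a fixed cluster from $2k-1$ to $\lceil3k/2\rceil-1$. A classical subspace method attains both limits.

The constants have not been optimized, and we make no claim about performance at small sample sizes. Uneven sampling and the exact constant in the factor $\exp(\Theta(\sqrt{\log N}))$ are not treated here.

## Appendix A. Proof of Theorem 1 and Corollary 1

Constants in this appendix depend only on $\varepsilon$ unless indicated otherwise. A function has *bandwidth* at most $b$ if it equals $\int_{[-b/2,b/2]}e^{2\pi itx}\,d\zeta(t)$ for a finite complex measure $\zeta$. Bandwidths add under multiplication. Put
$$
\operatorname{sinc}x=\frac{\sin x}x,\qquad \omega(x)=\frac1{1+x^2},\qquad \chi(x)=\operatorname{sinc}^2(\varepsilon x/32).
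$$
Then $\chi\le C\omega$, and $\chi$ has bandwidth $\varepsilon/(16\pi)$. If each half-open unit interval contains at most $m$ points of $\Gamma$, then
$$
\sup_x\sum_{z\in\Gamma}\omega(x-z)\le5m. \tag{5}
$$

We use Ingham's inequality [19]. If the points $z$ are at least $\ell$ apart and $\kappa>0$, then
$$
\int_{|t|\le(1+\kappa)/(2\ell)}\Big|\sum_zw_ze^{2\pi izt}\Big|^2dt\ge\frac{c_\kappa}{\ell}\sum_z|w_z|^2. \tag{6}
$$
By duality, for each such point there is a function of bandwidth at most $(1+\kappa)/\ell$, bounded by $C_\kappa$, that equals $1$ there and vanishes at the other points.

We also use Poisson summation. Let the set $\Gamma$ and the weights $(w_z)_{z\in\Gamma}$ be $N$-periodic. For an integer $K'$, put
$$
\hat w_l=\sum_{z\in\Gamma\cap[0,N)}w_ze^{2\pi ilz/N},\qquad p_w(x)=\frac1N\sum_{|l|\le K'}\hat w_le^{-2\pi ilx/N}.
$$
If $G=O(\omega)$ has bandwidth at most $2K'/N$, then
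$$
\sum_{z\in\Gamma}w_zG(z)=\int_{\mathbb R}p_wG,\qquad \int_0^N|p_w|^2=\frac1N\sum_{|l|\le K'}|\hat w_l|^2. \tag{7}
$$

### 1) Reduction to two singular values

Write $d(x)=\min\{1,\operatorname{dist}(x,\Lambda)\}$.

**Lemma A.1.** *Let $\gamma,\mu\in(0,1]$. Suppose that, for all $x$,*
$$
\sigma_k(\mathbf V)\ge\gamma\sqrt N,\qquad \sigma_{k+1}([\mathbf V,\mathbf v(x)])\ge\gamma d(x)\sqrt N,\qquad \sigma_k(\mathbf W)\ge\mu\sqrt{2N}.
$$
*Put $r=4(\nu+N/D)/(\gamma\mu)$. Assume that $2\nu\le\lambda\le\gamma\mu/2$, that $2r\le\tau\le1$, and that the lines are at least $2\tau$ apart. Then Algorithm 1 returns $k$ points, one within $r$ of each line.*

*Proof.* By (3) and Weyl's inequality,
$$
\sigma_{k+1}(\mathbf H)\le\sqrt2\nu N\le\lambda N<\sqrt2(\gamma\mu-\nu)N\le\sigma_k(\mathbf H).
$$
Hence $\hat k=k$. Also $\|(\mathbf I-\hat{\mathbf P})(\mathbf H-\mathbf E)\|\le2\|\mathbf E\|$, which gives
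$$
\|(\mathbf I-\hat{\mathbf P})\mathbf V\|\le2\nu\sqrt N/\mu. \tag{8}
$$
Therefore $\hat{\mathbf P}\mathbf V$ has rank $k$ and spans the range of $\hat{\mathbf P}$. The distance from $\mathbf v(x)$ to this range is at least $\sigma_{k+1}([\hat{\mathbf P}\mathbf V,\mathbf v(x)])$. By (8),
$$
R(x)\ge\gamma d(x)-2\nu/\mu.
$$
Since $\|\mathbf v'(x)\|\le\pi\sqrt N$, the grid point nearest to a line has $R\le2\nu/\mu+2N/D$. As long as one such point remains, the selected point satisfies $d(x)\le r<1$.

The deletion then removes every grid point within $r$ of the line just found. It spares the nearest grid point of each other line, whose distance from the selected point is at least $2\tau-r-N/(2D)>\tau$. Induction finishes the proof. ∎

### 2) Deterministic interpolation

The next lemma uses Donoho's device [2] of splitting a set into separated subsequences.

**Lemma A.2.** *Let $0<\kappa\le1$. Suppose that $\Gamma$ has at most $m$ points in each half-open interval of length $\ell$, where $m$ is a positive integer. For each $z\in\Gamma$ there is $g$ of bandwidth at most $(1+2\kappa)m/\ell$ with*
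$$
g(z)=1,\qquad g=0\ \text{on }\Gamma\setminus\{z\},\qquad \|g\|_\infty\le C_\kappa^m\,e^{J_\ell(z,\Gamma)}.
$$

*Proof.* Taking every $m$th point splits $\Gamma$ into $m$ sets, each $\ell$-separated. From each set remove the at most two points at distance less than $\ell$ from $z$, and insert $z$. By (6), the resulting set has an interpolating function for $z$, of bandwidth at most $(1+\kappa)/\ell$ and bounded by $C_\kappa$. Multiply these $m$ functions.

For each removed point $z'\ne z$, multiply also by
$$
\frac{\sin(\kappa(x-z')/\ell)}{\sin(\kappa(z-z')/\ell)}.
$$
This factor has bandwidth $\kappa/(\pi\ell)$ and is bounded by $2\ell/(\kappa|z-z'|)$. ∎

**Lemma A.3.** *Let $\Gamma$ be $N$-periodic, with $N\ge2/\varepsilon$. Suppose that it has at most $m\le(2/3-\varepsilon)\ell$ points in each half-open interval of length $\ell$. Then the matrix $\mathbf V_\Gamma$ with columns $\mathbf v(z)$, $z\in\Gamma\cap[0,N)$, satisfies*
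$$
\sigma_{\min}(\mathbf V_\Gamma)\ge\sqrt N\,C^{-m}\exp\big(-\max_zJ_\ell(z,\Gamma)\big).
$$

*Proof.* Apply Lemma A.2 with $\kappa=\varepsilon/4$, and put $G_z=g\,\chi(\cdot-z)$. Its bandwidth is at most $2/3-\varepsilon/2\le2K_1/N$. Moreover $|G_z|\le B\omega(\cdot-z)$, where $B=C^m\exp(\max_zJ_\ell(z,\Gamma))$. By (7) with $K'=K_1$ and the Cauchy–Schwarz inequality,
$$
|w_z|^2=\Big|\int p_wG_z\Big|^2\le\pi B^2\int|p_w(x)|^2\omega(x-z)\,dx.
$$
Sum over one period and use (5) and (7). This gives $\|w\|^2\le5\pi mB^2\|\mathbf V_\Gamma w\|^2/N$. ∎

For the rest of the proof of Theorem 1, let $\Lambda$ be $(\varepsilon,L)$-regular with $L$ large. For $t\ge L$, at most $3t$ points of $\Lambda$ lie at distance less than $t$ from a given point. Integrating this count against $dt/t$ gives
$$
J_\ell(z,\Lambda)\le5L+3\ell\le8\ell\qquad(\ell\ge L,\ z\in\Lambda). \tag{9}
$$

### 3) The local probability estimate

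The following lemma is the main step. Like many smallest singular value bounds [20], it compares the size of a net with a small-ball probability. Here each column carries only one random variable, and the coordinates of a nearly null vector may span exponentially many scales. We therefore let the magnitudes of the vector decide which coordinates parametrize the net.

**Lemma A.4.** *Given $C_0$, there are $c,C_1>0$, depending on $C_0$ and $\varepsilon$, with the following property. Let $\beta\ge C_1L$ and $\eta=e^{-\beta}$. Let $I\subset\Lambda$ consist of $n\le C_0\beta$ points with independent uniform phases $\phi_z$, and fix $z_0\in I$. Let $\mathcal N$ be the set of $w\in\mathbb C^I$ such that $|w_{z_0}|=1$ and*
$$
\Big|\sum_{z\in I}w_zg(z)\Big|\le\eta\|g\|_\infty\quad\text{for all }g\text{ of bandwidth at most }\tfrac13-\tfrac\varepsilon8. \tag{10}
$$
*The probability that some $w\in\mathcal N$ satisfies $w_z\in e^{i\phi_z}\mathbb R$ for every $z\in I$ is at most $e^{-c\beta^2}$.*

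*Proof.* The set $\mathcal N$ is deterministic. For $w\in\mathcal N$ define
$$
\rho_z(w)=\max\{1,|w_z|/\eta\},\qquad \mathcal E(w)=\sum_{z\in I}\log\rho_z(w).
$$

*Step 1: $\mathcal E(w)$ is large.* Let $\Gamma=\{z:|w_z|>\sqrt\eta\}$ and $m=|\Gamma|$. Apply Lemma A.2 at $z_0\in\Gamma$, with $\kappa=1$ and $\ell=\max\{L,12m\}$. The resulting $g$ has bandwidth at most $1/4$. By (9), $\|g\|_\infty\le e^{C(m+L)}$. Then (10) gives
$$
1\le e^{C(m+L)}(\eta+n\sqrt\eta).
$$
For large $C_1$, this forces $m$ to be at least a fixed multiple of $\beta$. Each point of $\Gamma$ contributes at least $\beta/2$ to $\mathcal E(w)$, so
$$
\mathcal E(w)\ge c_1\beta^2, \tag{11}
$$
with $c_1>0$ independent of $C_1$.

*Step 2: choice of free coordinates.* Let $q=\lceil1/\varepsilon\rceil$, and number the points of $I$ in increasing order. For each block of $q$ cyclically consecutive residues modulo $2q+1$, let $F\subset I$ be the set of points whose indices lie in that block. There are $2q+1$ blocks, and each point belongs to $q$ of the resulting sets. By averaging, each $w\in\mathcal N$ belongs to one of the classes
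$$
\mathcal N_F=\Big\{w\in\mathcal N:\ \sum_{z\in F}\log\rho_z(w)\le\frac q{2q+1}\,\mathcal E(w)\Big\}.
$$

*Step 3: the free coordinates determine the others.* For large $L$, the number of points of $I\setminus F$ in a half-open interval of length $L$ is at most
$$
\Big(\frac12+\frac\varepsilon4\Big)\Big(\frac23-\varepsilon\Big)L+q+1\le\Big(\frac13-\frac\varepsilon4\Big)L.
$$
Lemma A.2 with $\ell=L$ and $\kappa=\varepsilon/8$ therefore gives interpolating functions for $I\setminus F$ that are admissible in (10) and bounded by $e^{CL}$. Suppose that $w,w'\in\mathcal N$ differ by at most $2\eta$ at each point of $F$. Testing $w-w'$ against these functions yields
$$
\|w-w'\|_\infty\le B\eta,\qquad B=e^{CL}(2+2n). \tag{12}
$$

*Step 4: the union bound.* Partition $\mathbb C^F$ into products of squares of side $\eta$, centered at $\eta a$ for $a\in(\mathbb Z+i\mathbb Z)^F$. For each product containing the $F$-coordinates of a member of $\mathcal N_F$, fix one such member $w^a$. These choices do not depend on the phases.

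Suppose that a member of $\mathcal N_F$ in this product has the prescribed phases. By (12), $\operatorname{dist}(w^a_z,e^{i\phi_z}\mathbb R)\le B\eta$ for every $z\in I$. A uniform angle satisfies $\Pr(|\sin\phi|\le t)\le t$. By independence, this event has probability at most $B^ne^{-\mathcal E(w^a)}$.

Split $\mathcal E(w^a)$ in the proportions $1/(4q+2)$ and $(4q+1)/(4q+2)$. Use (11) on the first part and the definition of $\mathcal N_F$ on the second:
$$
e^{-\mathcal E(w^a)}\le e^{-c_1\beta^2/(4q+2)}\prod_{z\in F}\rho_z(w^a)^{-2-1/(2q)}.
$$
We have $\rho_z(w^a)\ge\max\{1,|a_z|-1\}$. Since the exponent $2+1/(2q)$ exceeds $2$, the sum of the last product over all $a$ is at most $C^n$. Summing also over $F$ bounds the required probability by
$$
(2q+1)(CB)^n\,e^{-c_1\beta^2/(4q+2)}.
$$
Finally, $n\log(CB)=O(\beta(L+\log\beta))$. This is an arbitrarily small multiple of $\beta^2$ when $C_1$ is large. ∎

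### 4) From the local estimate to the whole spectrum

**Lemma A.5.** *Under the hypotheses of Theorem 1, $\sigma_k(\mathbf W)\ge e^{-CL}\sqrt{2N}$ with probability at least $1-ke^{-L^2}$.*

*Proof.* Let $\beta=C_2L$ with $C_2$ large. Suppose that a real unit vector $u$ satisfies $\|\mathbf U\boldsymbol\Phi u\|\le e^{-2\beta}\sqrt N$. Extend $u$ and the phases periodically to $\Lambda$. Let $p$ be the function in (7) for the weights $u_ze^{i\phi_z}$ and $K'=K_2$. Then $\int_0^N|p|^2\le e^{-4\beta}$. Put
$$
B_j=\sum_{z\in\Lambda}u_z^2\,\omega(z-x_j)+e^{4\beta}\int_{\mathbb R}|p(x)|^2\omega(x-x_j)\,dx.
$$
By periodicity and (5), $\sum_jB_j\le10L=10L\sum_ju_j^2$. Hence some $j$ has $u_j\ne0$ and $B_j\le10Lu_j^2$. Rescale $u$ and $p$ so that $|u_j|=1$.

Let $s=\lceil2\beta\rceil$ and $X=48s/\varepsilon$, and define
$$
\psi(x)=\chi(x)\operatorname{sinc}^s\!\big(\varepsilon x/(16s)\big).
$$
This real function has bandwidth at most $\varepsilon/16$, and $\psi(0)=1$. It satisfies $|\psi|\le C\omega$ everywhere, and $|\psi(x)|\le Ce^{-2\beta}\omega(x)$ for $|x|\ge X$. Set
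$$
I=\Lambda\cap[x_j-X,x_j+X],\qquad w_z=u_ze^{i\phi_z}\psi(z-x_j)\quad(z\in I).
$$

Let $g$ be admissible in (10), with $\|g\|_\infty\le1$. For large $N$, the function $G=g\,\psi(\cdot-x_j)$ has bandwidth at most $2K_2/N$, so (7) applies. By the Cauchy–Schwarz inequality, (5) and $B_j\le10L$,
$$
\Big|\sum_{z\in I}w_zg(z)\Big|\le\Big|\int pG\Big|+\sum_{z\in\Lambda\setminus I}|u_zG(z)|\le CLe^{-2\beta}\le e^{-\beta}.
$$
Thus the event in Lemma A.4 occurs for this $I$, with $z_0=x_j$.

We have $|I|\le C_0\beta$, with $C_0$ independent of $C_2$. For $N\ge CL$ we also have $2X\le\varepsilon N$, so the phases in $I$ are independent. A union bound over the $k$ possible centers gives probability at most $ke^{-c\beta^2}\le ke^{-L^2}$. Now use (4). ∎

### 5) Completion of the proofs

*Proof of Theorem 1.* Fix $x\notin\Lambda$ and put $\Gamma=\Lambda\cup(x+N\mathbb Z)$. For large $L$ and $N>2L$, each half-open interval of length $L$ contains at most $(2/3-\varepsilon/2)L$ points of $\Gamma$. We claim that
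$$
\max_{z\in\Gamma}J_L(z,\Gamma)\le8L+\log(1/d(x)).
$$
For $z\in\Lambda$, at most one term is added to $J_L(z,\Lambda)$, and it is at most $\log(L/d(x))$. For $z=x$, let $z_*$ be a nearest point of $\Lambda$. Its term is at most $\log(L/d(x))$. Every other $z'\in\Lambda$ satisfies $|z'-x|\ge|z'-z_*|/2$, so the remaining terms total at most $5L+2L\log2$. This proves the claim.

Apply Lemma A.3 to $\Lambda$ and to $\Gamma$, with $\varepsilon/2$ in place of $\varepsilon$, and apply Lemma A.5. With the stated probability, the singular value hypotheses of Lemma A.1 hold with $\gamma=\mu=\sqrt{2\tau}$ for every $\tau\le e^{-CL}$.

Regularity keeps the lines at least $Le^{-5L}\ge2\tau$ apart. Also $2\nu\le\tau=\gamma\mu/2$ and $r=2(\nu+N/D)/\tau\le\tau/2$. Lemma A.1 gives the theorem. ∎

*Proof of Corollary 1.* (i) A half-open interval of length $L$ contains at most $(2/3-\varepsilon/3)L+1$ lines. Also $J_L\le2\sum_{1\le i\le L}\log(L/i)\le2L$. Hence $\Lambda$ is $(\varepsilon/4,L)$-regular for $L\ge12/\varepsilon$. Take $L=\sqrt{2\log N}$, and use Theorem 1 and (2).

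(ii) Condition on one line $x_j$, and let $L<N/2$. Since $\int_{-L}^L(\sqrt{L/|t|}-1)\,dt=2L$,
$$
\mathbb E\,e^{J_L(x_j,\Lambda)/2}=(1+2L/N)^{k-1}\le e^{2L}.
$$
Thus $\Pr(J_L(x_j,\Lambda)>5L)\le e^{-L/2}$.

The number of lines in $[x_j,x_j+L)$ is $1+\operatorname{Bin}(k-1,L/N)$. For large $L$, Chernoff's bound shows that it exceeds $(2/3-\varepsilon/2)L$ with probability at most $e^{-cL}$. It suffices to check these $k$ intervals. So if $L$ is a large multiple of $\log N$, then $\Lambda$ is $(\varepsilon/2,L)$-regular with probability at least $1-1/N$. Apply Theorem 1 and (2), with $\tau=N^{-C/2}$ and $C$ large. ∎

## Appendix B. Proof of Theorem 2

For a parameter vector $\theta$, write $s_\theta(t)=\sum_jA_je^{i\phi_j}e^{2\pi ix_jt}$ for $|t|\le1/2$. The noiseless samples are $s_\theta(n/N)$. We first record an averaged form of Le Cam's two-point argument.

**Lemma B.1.** *Let $\theta$ be uniform on a box $Q$. Let $Q_0\subset Q$ have relative volume at least $0.9$, and let $T:Q_0\to Q$ be the restriction of a smooth injective map, with Jacobian determinant at least $0.9$ on $Q_0$. Suppose that, for every $\theta\in Q_0$,*

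- *$\|s_\theta-s_{T\theta}\|_\infty\le\sigma/(10\sqrt N)$, and*
- *the two sets of lines are at Hausdorff distance at least $2\varrho$.*

*Then every estimator has error at least $\varrho$ with average probability at least $0.38$.*

*Proof.* Let $a(\theta)$ be the probability of error at least $\varrho$, and let $\bar a$ be its average. By Pinsker's inequality, the data laws at $\theta$ and $T\theta$ differ by at most $0.1$ in total variation. The two success events are disjoint, so $a(\theta)+a(T\theta)\ge0.9$. Integrating over $Q_0$ gives $\bar a(1+1/0.9)\ge0.81$. ∎

A single pair of confusable signals would not prove part (i), because its phases might be atypical. The next lemma supplies a partner for most parameter values while nearly preserving their distribution.

**Lemma B.2.** *Let $F:\mathbb R^p\to\mathbb R^m$ be a polynomial map of degree at most $d$, where $m<p$ and $d\ge1$. Put $Q=[0,1]^p$ and $\rho=1/(1000p^3d)$. There are $Q_0$ and $T$ with the volume, injectivity and Jacobian properties of Lemma B.1 such that*
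$$
F(T\theta)=F(\theta),\qquad 0.9\rho\le\|T\theta-\theta\|\le\rho\qquad(\theta\in Q_0).
$$

*Proof.* Let $r<p$ be the maximal rank of the Jacobian matrix of $F$. After relabeling, its leading $r\times r$ minor is not identically zero; an empty minor equals $1$. For $i\le r+1$, let $v_i$ be $(-1)^i$ times the minor obtained by omitting column $i$ from the leading $r\times(r+1)$ block. Put $v_i=0$ for $i>r+1$.

The field $v$ is a nonzero polynomial field of degree at most $pd$. For every $l$ we have $\nabla F_l\cdot v=0$, since up to sign this is a determinant of order $r+1$ formed from rows of the Jacobian. Equality of mixed partial derivatives gives Jacobi's identity $\operatorname{div}v=0$.

On the open set $\Omega=\{v\ne0\}$, which has full measure, put
$$
\mathbf n=v/\|v\|,\qquad \Xi=\sum_{i,l}|\partial_i\mathbf n_l|.
$$
The function $\|v\|^3\partial_i\mathbf n_l$ is a polynomial of degree at most $3pd$ that vanishes wherever $v$ does. Consider a line parallel to the $i$th axis. Either this polynomial vanishes identically there, or it cuts the line into at most $4pd$ intervals on which $\mathbf n_l$ is smooth and monotone. Since $|\mathbf n_l|\le1$, it follows that
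$$
\int_Q\Xi\le8p^3d. \tag{13}
$$

Let $T_t$ be the flow of $\mathbf n$, started at $\theta\in\Omega\cap(\rho,1-\rho)^p$. Stop it at time $\rho$, or when $\int_0^t\Xi(T_s\theta)\,ds$ reaches $0.1$, whichever comes first. Call the stopping time $t(\theta)$.

The identity $\operatorname{div}v=0$ gives $\frac d{dt}\log\|v(T_t\theta)\|=-\operatorname{div}\mathbf n(T_t\theta)$. Hence $\|v\|$ stays bounded away from zero along the trajectory, and the flow exists up to $t(\theta)$. It has unit speed, so it stays in $Q$. Up to that time,
$$
\det DT_t\ge e^{-0.1},\qquad \|\mathbf n(T_t\theta)-\mathbf n(\theta)\|\le0.1.
$$
Each $T_t$ is injective on its domain. A change of variables and (13) therefore give
$$
\int\!\!\int_0^{t(\theta)}\Xi(T_s\theta)\,ds\,d\theta\le e^{0.1}\rho\cdot8p^3d\le0.009.
$$
By Markov's inequality, the level $0.1$ is reached on a set of volume at most $0.09$. The other starting points form a set $Q_0$ of volume at least $1-2p\rho-0.09\ge0.9$. Take $T=T_\rho$. It preserves $F$, and the bound on the change of direction gives $\|T\theta-\theta\|\ge0.9\rho$. ∎

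*Proof of part (i).* Constants now depend only on $\Delta$, and $k$ is large. Fix $h<3/2$, $r>0$ and $b>1$ such that
$$
h-2r>\max\{\Delta,1\},\qquad b^2h<3/2.
$$
Let $\theta\in[0,1]^{3k}$ parametrize, affinely in each coordinate,
$$
x_j\in h\big(j-\tfrac{k+1}2\big)+[-r,r],\qquad A_j\in[1,2],\qquad \phi_j\in[0,2\pi].
$$
These lines and amplitudes belong to $\mathcal S(k,\Delta)$, and $|x_j|\le hk/2$. For uniform $\theta$, the phases are independent, uniform, and independent of the other parameters.

We first compress the signal to fewer than $3k$ real numbers. Put $X=(b-1)hk/2$ and $s=\lfloor\pi(b-1)X/2\rfloor$, and let
$$
\psi(x)=\operatorname{sinc}(\pi bx)\operatorname{sinc}^s(2x/X).
$$
The Fourier transform of $\psi$ equals $1/b$ on $[-1/2,1/2]$ and vanishes for $|t|\ge b-1/2$. By Poisson summation,
$$
e^{2\pi ixt}=\sum_{l\in\mathbb Z}\psi(x-l/b)\,e^{2\pi ilt/b}\qquad(|t|\le1/2).
$$
For $|x|\ge X$ we have $|\psi(x)|\le2^{-s}(X/x)^2$. Consequently,
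$$
s_\theta(t)=\sum_{|l|\le b^2hk/2}G_l(\theta)e^{2\pi ilt/b}+O(k^22^{-s}),\qquad G_l=\sum_jA_je^{i\phi_j}\psi(x_j-l/b).
$$

In $G_l$, replace $e^{i\phi_j}$ and $\psi(x_j-l/b)$ by their Taylor polynomials of degree $k$ in the corresponding coordinates of $\theta$. Bernstein's inequality gives $|\psi^{(n)}|\le(2\pi b)^n$, so the error is at most $C^k/k!$. The real and imaginary parts of the resulting polynomials form a map $F$ of degree at most $2k+1$, with at most $2b^2hk+2<3k$ components. For some $c_0>0$,
$$
F(\theta)=F(\theta')\ \Longrightarrow\ \|s_\theta-s_{\theta'}\|_\infty\le e^{-c_0k}. \tag{14}
$$

Apply Lemma B.2, for which $\rho\asymp k^{-4}$. Let $\theta'=T\theta$ and $\delta=\max_j|x_j-x_j'|$. Write $w_j=A_je^{i\phi_j}$, and define $w_j'$ likewise. By (14),
$$
\sup_{|t|\le1/2}\Big|\sum_j(w_j-w_j')e^{2\pi ix_jt}\Big|\le e^{-c_0k}+2\pi k\delta.
$$
The lines are at least $h-2r>1$ apart, so (6) gives $\|w-w'\|\le C(e^{-c_0k}+k\delta)$. Polar coordinates are uniformly bi-Lipschitz over these small displacements. Hence
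$$
0.9\rho\le\|\theta-\theta'\|\le C(e^{-c_0k}+k\delta),
$$
and therefore $\delta\ge ck^{-5}\ge2k^{-6}$. The displacements are much smaller than the spacing, so $\delta$ is the Hausdorff distance between the two sets of lines.

If $\sigma\ge\sqrt Ne^{-c_0k/2}$, Lemma B.1 applies. By Fubini's theorem, some fixed choice of lines and amplitudes has failure probability at least $1/3$ over the phases and the noise. ∎

*Proof of part (ii).* Fix $h$ with $\max\{\Delta,1\}<h<2$, and put $\vartheta=\sin^2(\pi h/4)<1$. Let $\ell$ be the largest integer with $\vartheta^{\ell(\ell+1)}\ge k^{-1/2}$. Then $\ell\asymp\sqrt{\log k}$.

We use the remainder of the classical Padé approximation to the logarithm, in the form
$$
Z(t)=2\pi i\int_0^t(e^{2\pi ihu}-1)^\ell(e^{2\pi ih(t-u)}-1)^\ell\,du.
$$
Expanding and integrating gives
$$
Z(t)=\sum_{j=0}^\ell\Big(a_j+2\pi it\binom\ell j^2\Big)e^{2\pi ihjt},
$$
with real coefficients $a_j$ satisfying $|a_j|\le2\cdot4^\ell$. For $a,a'\ge0$ with $a+a'\le\pi$, we have $\sin a\sin a'\le\sin^2((a+a')/2)$. Hence $|Z(t)|\le\pi4^\ell\vartheta^\ell$ for $|t|\le1/2$.

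Divide by $\max_j\binom\ell j^2$, which is at least $4^\ell/(\ell+1)^2$. We obtain real numbers $\alpha_j,\xi_j$ with $\max_j|\xi_j|=1$, $|\alpha_j|\le C\ell^2$ and
$$
\sup_{|t|\le1/2}\Big|\sum_{j=0}^\ell(\alpha_j+2\pi it\xi_j)e^{2\pi ihjt}\Big|\le C\ell^2\vartheta^\ell. \tag{15}
$$

Independently of the phases, draw the lines and amplitudes uniformly from the box
$$
Q=\{|x_j-hj|\le\vartheta^\ell,\ \ |A_j-\tfrac32|\le\vartheta^\ell\ \text{ for all }j\}\subset\mathcal S(k,\Delta).
$$
Form $\lfloor k/(\ell+1)\rfloor$ disjoint blocks of $\ell+1$ consecutive lines. A given block has all its phases within $\pi\vartheta^\ell$ of zero with probability $\vartheta^{\ell(\ell+1)}\ge k^{-1/2}$. For large $k$, some block has this property with probability at least $0.9$. Condition on such phases, and index that block by $0,\dots,\ell$.

Put $\delta=3\sigma N^{-1/2}\vartheta^{-\ell/2}$. Let $T$ add $\delta\alpha_j$ to $A_j$ and $2\delta\xi_j/3$ to $x_j$ within the block. With $C$ large, the hypothesis on $\sigma$ ensures $\sigma N^{-1/2}\le\vartheta^{2\ell}$. So $T$ moves a fraction at most $C\ell^3\vartheta^{\ell/2}\le0.1$ of the box outside the box.

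At every point of $Q$, the derivative of the signal in the direction $(\alpha,2\xi/3)$ differs by $O(\ell^3\vartheta^\ell)$ from a unimodular multiple of the sum in (15). Thus, whenever $\theta$ and $T\theta$ lie in $Q$,
$$
\|s_\theta-s_{T\theta}\|_\infty\le C\ell^3\vartheta^\ell\delta\le\sigma/(10\sqrt N).
$$
The two sets of lines are at Hausdorff distance $2\delta/3$. Lemma B.1 applies with $\varrho=\sigma N^{-1/2}\vartheta^{-\ell/2}$. The overall failure probability is at least $0.9\cdot0.38>1/3$, and Fubini's theorem finishes the proof. ∎

## Appendix C. Proof of Theorem 3

Constants depend only on $k$ and $\alpha$.

*Part (i).* Apply Lemma A.3 to $\Lambda$ and to $\Lambda\cup(x+N\mathbb Z)$, with $m=k+1$, $\ell=6(k+1)$ and $\varepsilon=1/2$. All lines except a nearest one are at least $h/2$ from $x$. Hence $e^{J_\ell}\le Ch^{-(k-1)}$ on the first set, and $e^{J_\ell}\le Ch^{-(k-1)}/d(x)$ on the second. The first two hypotheses of Lemma A.1 thus hold with $\gamma=c_1h^{k-1}$.

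Translating all lines does not change the minimum in (4). We may therefore write $x_j=h\xi_j$, where $\xi$ ranges over a compact set of vectors with distinct entries. Let $q=\lceil k/2\rceil$, and consider the real-linear map
$$
u\in\mathbb R^k\ \longmapsto\ (m_r)_{0\le r<q}\in\mathbb C^q,\qquad m_r=\sum_ju_je^{i\phi_j}\xi_j^r.
$$
Denote its smallest singular value by $\varsigma(\xi,\phi)$.

If $q$ phases equal $0$ and the rest equal $\pi/2$, the real and imaginary parts form two injective Vandermonde systems. So for each $\xi$, the Gram determinant is a nonzero trigonometric polynomial in $\phi$, and $\varsigma>0$ almost surely. The functions $\xi\mapsto\Pr(\varsigma(\xi,\phi)\le t)$ are upper semicontinuous and decrease to zero as $t\downarrow0$. By Dini's theorem, there is $c_2>0$ such that $\varsigma\ge c_2$ with probability at least $1-\alpha$, uniformly in $\xi$.

For a real unit vector $u$, Taylor expansion gives
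$$
(\mathbf U\boldsymbol\Phi u)_l=\sum_{r<q}m_r\frac{(2\pi ihl/N)^r}{r!}+O(h^q).
$$
The Gram matrix of the vectors $N^{-1/2}((l/N)^r)_{|l|\le K_2}$, $r<q$, converges to a positive definite matrix as $N\to\infty$. Therefore, for large $N$,
$$
\|\mathbf U\boldsymbol\Phi u\|/\sqrt N\ge c_3\varsigma h^{q-1}-Ch^q.
$$
For small $h$ we may take $\mu=c_4h^{q-1}$, with probability at least $1-\alpha$. Since $k+q-2=M-1$, we have $\gamma\mu=c_1c_4h^{M-1}$. Lemma A.1 proves (i) for every sufficiently small $c\le c_1c_4/4$.

*Part (ii).* Let $\theta\in Q=[0,1]^{3k}$ parametrize $\xi_j\in[2j,2j+1]$, $A_j\in[1,2]$ and $\phi_j\in[0,2\pi]$, and set $x_j=h\xi_j$. These lines and amplitudes belong to $\mathcal C(k,h)$. Let $F(\theta)$ consist of the real and imaginary parts of the moments
$$
m_r(\theta)=\sum_jA_je^{i\phi_j}\xi_j^r,\qquad 0\le r<M.
$$
This analytic map has $2M<3k$ components and does not depend on $h$.

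The construction by minors in Lemma B.2 gives a nonzero analytic field tangent to the level sets of $F$. Its normalization is smooth on an open set of full measure. Choose a compact subset $Q_0$ of that set, inside the interior of $Q$, with volume at least $0.9$. By compactness there is $t_0>0$ such that, for $0<t\le t_0$ and $\theta\in Q_0$, the flow satisfies
$$
T_t\theta\in Q,\qquad F(T_t\theta)=F(\theta),\qquad \det DT_t\ge0.9,\qquad 0.9t\le\|T_t\theta-\theta\|\le t.
$$

Since $M\ge k$, the first $k$ moments are preserved. Their Vandermonde matrix is uniformly invertible on $Q$. Hence the complex amplitudes change by at most a constant times the change in $\xi$. For small $t_0$, it follows that the two sets of lines are at Hausdorff distance at least $c_5th$.

On the other hand, $|m_r(\theta)-m_r(T_t\theta)|\le C^{r+1}t$ for all $r$, and the difference vanishes for $r<M$. Thus
$$
\|s_\theta-s_{T_t\theta}\|_\infty\le\sum_{r\ge M}C^{r+1}t\,\frac{(\pi h)^r}{r!}\le C'th^M.
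$$
Choose $t=\min\{t_0,\ \sigma/(10C'\sqrt Nh^M)\}$. Lemma B.1 and Fubini's theorem prove (ii). ∎
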